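# On the equivalence of finite and infinite horizon turnpike properties: local conditions and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the robust turnpike properties of finite and infinite horizon discrete time optimal control problems. Suppose that each single finite horizon value function is bounded on bounded sets and that the infinite horizon value function is bounded near the equilibrium. We show that the finite horizon property then implies the infinite horizon one, and we give necessary and sufficient conditions for the converse. This contains the undiscounted equivalence theorem of Grüne, Kellett and Weller. We also find two thresholds. In the class of undiscounted problems with compact constraint sets, continuous data and a Lipschitz type cost bound at the equilibrium, the two properties with a prescribed rate are always equivalent if and only if the rate is integrable. For bounded stage costs and discount factor $\beta<1$, equivalence holds if the suboptimality tolerated on a window of length $M$ is at least of order $\beta^M$, and it can fail for every tolerance $o(\beta^M)$.

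**Keywords:** turnpike property, finite horizon optimal control, infinite horizon optimal control, discounting

## 1 Introduction

An optimal control problem has the turnpike property if its optimal trajectories spend all but a bounded number of time instants near an equilibrium, however long the horizon is. The notion comes from mathematical economics [1]. It has since become a standard tool in economic model predictive control [4] and in the analysis of long horizon problems, see the surveys [2, 8]. Its robust version, which we use here, includes near optimal trajectories.

Several characterizations are known. Under controllability and reachability conditions, the robust finite horizon property is equivalent to strict dissipativity [7]. The relation between dissipativity and stability on the infinite horizon is studied in [3]. Zaslavski [9] derives finite horizon turnpikes from an asymptotic infinite horizon property for a class of problems on compact state spaces, see also [10].

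Closest to this paper is the work of Grüne, Kellett and Weller [5], which needs neither controllability nor compactness. For undiscounted problems they prove that the finite and the infinite horizon property are equivalent under two global hypotheses. The value functions must be bounded on bounded sets *uniformly in the horizon*, and all trajectories of bounded cost must remain in a bounded set.

We replace the first hypothesis by a bound for each finite horizon separately and a bound on the infinite horizon value function near the equilibrium. The uniform bound then becomes a consequence of the finite horizon turnpike property. We replace the second hypothesis by conditions that are necessary. We also show that, together with a necessary return condition and an upper bound on the infinite horizon value on bounded sets, it suffices to know the infinite horizon property near the equilibrium and for one arbitrarily small tolerance per neighborhood. For discounted problems, we show that the equivalence stated in [5, Theorem 4.4] is false in general, and we identify the order of the tolerances at which it becomes true.

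Section 2 contains the setting and a transfer result valid for all discount factors. The main theorem is proved in Section 3, and Section 4 treats discounting. Section 5 determines, for compact problems with a Lipschitz type cost bound, the turnpike rates for which no bound on the value functions is needed. Section 6 concludes.

## 2 Setting and preliminaries

Let $X$ and $U$ be metric spaces, $\mathbb X\subseteq X$, $\mathbb U\subseteq U$, $f:X\times U\to X$, $\ell:X\times U\to\mathbb R$ and $\beta\in(0,1]$. We minimize

$$J_N(x_0,u)=\sum_{k=0}^{N-1}\beta^k\ell(x(k),u(k)),\qquad x(k+1)=f(x(k),u(k)),\quad x(0)=x_0,$$

over all trajectories with states in $\mathbb X$ and controls in $\mathbb U$. Only such trajectories are considered, and we assume that an infinite one starts at each $x_0\in\mathbb X$. We set $J_0=0$ and $J_\infty=\limsup_N J_N$, and we omit the arguments when the trajectory is clear.

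The optimal value function is $V_N(x_0)=\inf_uJ_N(x_0,u)$. A trajectory of horizon $N\le\infty$ is *$\eta$-optimal* if $J_N\le V_N(x_0)+\eta$. For finite $k\le N\le\infty$, dynamic programming gives

$$V_N(x_0)\le J_k+\beta^kV_{N-k}(x(k))\le J_N.\tag{2.1}$$

Moreover, if $V_\infty(x_0)$ is finite and

$$J_k+\beta^kV_\infty(x(k))<V_\infty(x_0)+\eta,\tag{2.2}$$

then $x(0),\dots,x(k)$ can be continued to an $\eta$-optimal infinite trajectory.

We fix an equilibrium $x^e\in\mathbb X$ and write $|x|=d(x,x^e)$, $B_r=\{x\in\mathbb X:|x|<r\}$ and

$$Q_\varepsilon(M)=\#\{k\in\{0,\dots,M\}:|x(k)|\ge\varepsilon\}.$$

The symbol $\mathbb X_b$ always denotes a bounded subset of $\mathbb X$.

**Definition 2.1:** (finite horizon) The *finite horizon turnpike property* holds if for all $\delta,\varepsilon>0$ and $\mathbb X_b$ there is $C^{fin}_{\delta,\varepsilon,\mathbb X_b}\in\mathbb N$ such that $Q_\varepsilon(M)\le C^{fin}_{\delta,\varepsilon,\mathbb X_b}$ for all $M\le N<\infty$ and all $\delta\beta^M$-optimal trajectories of horizon $N$ starting in $\mathbb X_b$.

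**Definition 2.2:** (infinite horizon) The *infinite horizon turnpike property* holds if $V_\infty$ is real valued and for all $\delta,\varepsilon>0$ and $\mathbb X_b$ there is $C^{\infty}_{\delta,\varepsilon,\mathbb X_b}\in\mathbb N$ such that $Q_\varepsilon(M)\le C^{\infty}_{\delta,\varepsilon,\mathbb X_b}$ for all $M<\infty$ and all $\delta\beta^M$-optimal infinite trajectories starting in $\mathbb X_b$.

For $\beta=1$ these are the robust turnpike properties of [5, Definitions 3.1 and 3.2]. The factor $\beta^M$ will be justified in Section 4.

**Assumption 2.3:**

- (i) For each finite $N$, the function $V_N$ is bounded on bounded sets. The bound may depend on $N$.
- (ii) There are $r,K>0$ with $|V_\infty|\le K$ on $B_r$.

Part (i) holds, for instance, if $\ell$ is bounded, or if $X=\mathbb R^n$, $\mathbb U$ is compact and the data are continuous. It says that the numbers $v(n,\mathbb X_b)=\max_{j\le n}\sup_{\mathbb X_b}|V_j|$ are finite. By (2.1), part (ii) holds if $V_\infty(x^e)$ is finite and the points of $B_r$ can be steered to $x^e$ and reached from $x^e$ in bounded time and at bounded cost. Controllability is not required, however.

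**Lemma 2.4:** Let Assumption 2.3 hold.

- (a) Under Definition 2.1, $V_\infty$ is real valued, and for each $\mathbb X_b$ there is $K_1\ge0$ with $V_\infty\le V_N+K_1\beta^N$ on $\mathbb X_b$ for all $N\in\mathbb N_0$.
- (b) Under Definition 2.2, for each $\mathbb X_b$ there is $K_2\ge0$ with $V_N\le V_\infty+K_2\beta^N$ on $\mathbb X_b$ for all $N\in\mathbb N_0$.

**Proof.** (a) Let $C=C^{fin}_{1,r,\mathbb X_b}$ and $N\ge C$, and take a $\beta^N$-optimal trajectory of horizon $N$ from $x_0\in\mathbb X_b$. One of the $C+1$ instants $k=N-C,\dots,N$ satisfies $x(k)\in B_r$. With $\kappa=K+v(C,B_r)$, (2.1) yields

$$V_\infty(x_0)\le J_k+\beta^kK\le J_N+\beta^k\kappa\le V_N(x_0)+(1+\beta^{-C}\kappa)\beta^N.$$

The case $N=C$ shows that $V_\infty$ is bounded above on $\mathbb X_b$. Hence we can enlarge the constant to cover the finitely many $N<C$.

It remains to exclude $V_\infty(x_0)=-\infty$. Applied to the set $B_r$, the inequality just proved gives $K'\ge0$ with $V_n\ge-K'$ on $B_r$ for all $n$. Our trajectory also visits $B_r$ at some time $j\le C$, so

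$$V_N(x_0)\ge J_j+\beta^jV_{N-j}(x(j))-1\ge-v(C,\mathbb X_b)-K'-1.$$

This bound holds for all $N\ge C$ and therefore also for $V_\infty(x_0)$.

(b) Let $C=C^\infty_{1,r,\mathbb X_b}$, $\kappa=K+v(C,B_r)$ and $N\ge C$. A $\beta^N$-optimal infinite trajectory from $x_0\in\mathbb X_b$ visits $B_r$ at some $k\in\{N-C,\dots,N\}$. Thus

$$V_N(x_0)\le J_k+\beta^kv(C,B_r)\le J_\infty+\beta^k\kappa\le V_\infty(x_0)+(1+\beta^{-C}\kappa)\beta^N.$$

The case $N=C$ bounds $V_\infty$ from below on $\mathbb X_b$, which again allows us to cover $N<C$. $\square$

The next proof uses the truncation and extension argument of [5]. The difference is that a finite trajectory is cut at a suitably chosen instant before it is extended.

**Proposition 2.5:** Under Assumption 2.3, Definition 2.1 holds if and only if Definition 2.2 and the following condition hold.

> **(D)** For all $\delta>0$ and $\mathbb X_b$ there is $L\in\mathbb N$ such that, for all $M\le N<\infty$, each $\delta\beta^M$-optimal trajectory of horizon $N$ from $\mathbb X_b$ has an instant $k\in\{0,\dots,N\}$ with $k\ge M-L$ and $V_\infty(x(k))\le V_{N-k}(x(k))+L$.

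In the two directions one can take $C^\infty_{\delta,\varepsilon,\mathbb X_b}=C^{fin}_{\delta',\varepsilon,\mathbb X_b}$ and $C^{fin}_{\delta,\varepsilon,\mathbb X_b}=C^\infty_{\delta'',\varepsilon,\mathbb X_b}+L$, respectively, with $\delta',\delta'',L$ independent of $\varepsilon$.

**Proof.** "$\Rightarrow$": By Lemma 2.4(a), $V_\infty$ is real valued. A $\delta\beta^M$-optimal infinite trajectory from $\mathbb X_b$ satisfies $J_N\le J_\infty+\beta^M$ for some $N\ge M$. By the same lemma, its truncation at $N$ is $\delta'\beta^M$-optimal with $\delta'=\delta+1+K_1$. This proves Definition 2.2.

A trajectory as in (D) visits $B_r\cup\mathbb X_b$ at some $k\ge M-C^{fin}_{\delta,r,\mathbb X_b}$, where we take $k=0$ if the right hand side is negative. Lemma 2.4(a) for the set $B_r\cup\mathbb X_b$ now gives (D).

"$\Leftarrow$": Take a trajectory and $k$ as in (D), and set $m=\min\{k,M\}$. By (2.1) and Lemma 2.4(b),

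$$J_k+\beta^kV_\infty(x(k))\le J_N+L\beta^k\le V_\infty(x_0)+(K_2+\delta+L)\beta^m.$$

By (2.2), the piece up to time $k$ extends to a $\delta''\beta^m$-optimal infinite trajectory, where $\delta''=K_2+\delta+L+1$. Hence $Q_\varepsilon(M)\le Q_\varepsilon(m)+L\le C^\infty_{\delta'',\varepsilon,\mathbb X_b}+L$. $\square$

## 3 The undiscounted case

Throughout this section $\beta=1$. Theorem 3.4 of [5] states that Definitions 2.1 and 2.2 are equivalent under the following hypotheses.

- **(G1)** For each $\mathbb X_b$, the functions $|V_N|$ are bounded on $\mathbb X_b$ uniformly in $N\in\mathbb N\cup\{\infty\}$.
- **(G2)** For each $\Theta>0$ there is a bounded set containing all trajectories, of any horizon $N$, with $J_N\le\Theta$.

We use the following conditions instead.

**Definition 3.1:** We say that the problem satisfies

- **(B)** if $V_\infty$ is bounded above on bounded sets;
- **(R)** if for all $\Theta>0$ and $\mathbb X_b$ there are a bounded set $\mathbb Y\subseteq\mathbb X$ and $L\in\mathbb N_0$ such that each trajectory of finite horizon $N$ with $x_0\in\mathbb X_b$ and $J_N\le\Theta$ visits $\mathbb Y$ at some instant $k\ge N-L$;
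- **(R$^+$)** if, with $r$ from Assumption 2.3, for each $\mathbb X_b$ we have
$$e_n(\mathbb X_b):=\inf\{J_n(x_0,u):x_0\in\mathbb X_b,\ x(k)\notin B_r\text{ for }0<k<n\}\to\infty\quad\text{as }n\to\infty,$$
where $\inf\emptyset=\infty$.

While (G2) confines the whole trajectory, (R) only restricts one of its last $L+1$ points. Condition (R$^+$) says that avoiding $B_r$ for a long time is expensive. We can now state the main result.

**Theorem 3.2:** Let $\beta=1$ and let Assumption 2.3 hold. Then the following are equivalent.

- (a) The finite horizon turnpike property holds.
- (b) The infinite horizon turnpike property, (B) and (R) hold.
- (c) (B) and (R$^+$) hold, and for each $\varepsilon>0$ there are $\delta_\varepsilon>0$ and $C_\varepsilon\in\mathbb N$ such that $\sup_MQ_\varepsilon(M)\le C_\varepsilon$ for all $\delta_\varepsilon$-optimal infinite trajectories starting in $B_r$.

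If they hold, then so does (G1), and one can achieve

$$C^{fin}_{\delta,\varepsilon,\mathbb X_b}\le\Gamma\,(1+1/\delta_\varepsilon)(1+C_\varepsilon)\tag{3.1}$$

with a constant $\Gamma$ that depends on $\delta$ and $\mathbb X_b$ but not on $\varepsilon$.

Condition (G1) implies Assumption 2.3 and (B), and (G2) implies (R) with $L=0$. Thus [5, Theorem 3.4] is a special case of "(a) $\Leftrightarrow$ (b)". In the proof of "(c) $\Rightarrow$ (b)" we cut a trajectory into pieces of small suboptimality. This device, like conditions resembling (R$^+$), is familiar from Zaslavski's work, see [10].

**Proof.** "(b) $\Rightarrow$ (a)": Fix $\delta$ and $\mathbb X_b$. By (B) and Lemma 2.4(b), there is $\Theta>0$ such that all $\delta$-optimal finite trajectories from $\mathbb X_b$ satisfy $J_N\le\Theta$. At the instant $k\ge N-L$ provided by (R) we have

$$V_\infty(x(k))-V_{N-k}(x(k))\le\sup_{\mathbb Y}V_\infty+v(L,\mathbb Y).$$

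After increasing $L$ this is (D), and Proposition 2.5 gives (a).

"(a) $\Rightarrow$ (c)": Proposition 2.5 gives Definition 2.2, and with it the last requirement in (c). Both parts of Lemma 2.4 now apply. For $N=0$ they bound $|V_\infty|$ on $\mathbb X_b$, and for general $N$ they bound $|V_N-V_\infty|$. This proves (G1) and (B).

Let $K'$ be the bound from (G1). A trajectory as in the definition of $e_n(\mathbb X_b)$ with $J_n\le\Theta$ is $(\Theta+K')$-optimal, so $n-1\le C^{fin}_{\Theta+K',r,\mathbb X_b}$. Hence $e_n(\mathbb X_b)\ge\Theta$ for all large $n$, which proves (R$^+$).

"(c) $\Rightarrow$ (b)": We may assume $B_r\subseteq\mathbb X_b$, and we write $e_n=e_n(\mathbb X_b)$. Since $e_n\ge-v(n,\mathbb X_b)$ and $e_n\to\infty$, there is $K_3\ge0$ with $e_n\ge-K_3$ for all $n$.

Consider any trajectory of finite horizon $N$ from $\mathbb X_b$, and set

$$P=\{k\le N:x(k)\in B_r\},\qquad J[s,t]=\sum_{k=s}^{t-1}\ell(x(k),u(k)).$$

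For $s\le t$ in $P$ define

$$\rho(s,t)=J[s,t]+V_\infty(x(t))-V_\infty(x(s)).$$

This quantity is additive over adjacent intervals, and it is nonnegative by (2.1). In particular $J[s,t]\ge-2K$ for such $s,t$.

Call an interval $[s,t]$ between consecutive elements of $P\cup\{0,N\}$ a *gap*. On a gap we have $J[s,t]\ge e_{t-s}\ge-K_3$. Any interval with endpoints in $P\cup\{0,N\}$ consists of at most two gaps and at most one interval with endpoints in $P$. Its cost is therefore at least $-K_4$, where $K_4=2K+2K_3$. In particular $J_N\ge-K_4$. Together with (B), this shows that $V_\infty$ is real valued.

Now suppose $J_N\le\Theta$. Subtracting the costs of $[0,s]$ and $[t,N]$ gives $J[s,t]\le\Theta+2K_4$ for all $s\le t$ in $P\cup\{0,N\}$. Consequently each gap has length at most

$$L_0=\max\{n\in\mathbb N_0:e_n\le\Theta+2K_4\},$$

and $\rho(s,t)\le\bar\rho:=\Theta+2K_4+2K$ for $s\le t$ in $P$.

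We divide $P$ into consecutive groups. A group begins at the first element $s\in P$ not yet used, and it consists of all $t\in P$ with $t\ge s$ and $\rho(s,t)<\delta_\varepsilon$. Between the first elements of successive groups we have $\rho\ge\delta_\varepsilon$. Hence the number $p$ of groups is at most $1+\bar\rho/\delta_\varepsilon$.

By (2.2), the piece of trajectory from the first to the last element of a group extends to a $\delta_\varepsilon$-optimal infinite trajectory starting in $B_r$. It thus has at most $C_\varepsilon$ instants outside $B_\varepsilon$. All instants not covered by these pieces lie in at most $p+1$ gaps. Therefore

$$Q_\varepsilon(N)\le pC_\varepsilon+(p+1)(L_0+1)\le\Gamma\,(1+1/\delta_\varepsilon)(1+C_\varepsilon),\tag{3.2}$$

where $\Gamma$ depends only on $\Theta$ and $\mathbb X_b$.

For $\varepsilon=r$, (3.2) gives (R) with $\mathbb Y=\mathbb X_b$. By (B), for each $\delta$ there is $\Theta>0$ such that every $\delta$-optimal infinite trajectory from $\mathbb X_b$ has $J_N\le\Theta$ for all large $N$. So (3.2) also gives Definition 2.2, and (b) follows.

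Finally, (G1) allows us to apply (3.2) to all $\delta$-optimal finite trajectories from $\mathbb X_b$, which proves (3.1). $\square$

In two common situations, the local bound on $V_\infty$ is all that is needed.

**Corollary 3.3:** Let $\beta=1$ and let $V_\infty$ be bounded near $x^e$. Suppose that one of the following holds.

- (i) $\mathbb X$ and $\ell$ are bounded.
- (ii) Closed bounded subsets of $\mathbb X$ are compact, $\mathbb U$ is compact, $f$ and $\ell$ are continuous, and $\ell(x,u)\ge0$ whenever $x$ lies outside some bounded set.

Then the finite and the infinite horizon turnpike property are equivalent.

**Proof.** In both cases, trajectories of fixed length from a bounded set stay in a bounded set and have uniformly bounded cost. Hence Assumption 2.3 holds, and it suffices to derive (B) and (R) from Definition 2.2.

A $1$-optimal infinite trajectory from $\mathbb X_b$ reaches $B_r$ within $C^\infty_{1,r,\mathbb X_b}$ steps, so (2.1) gives (B). By Lemma 2.4(b) with $N=0$, $V_\infty$ is also bounded below on bounded sets. In case (i), (R) is trivial.

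In case (ii), fix $\Theta$ and $\mathbb X_b$, and choose $R$ such that $\mathbb X_b\subseteq B_R$ and $\ell\ge0$ outside $B_R$. Suppose that no $L$ works in (R) for $\mathbb Y=B_R$. Then there are trajectories from $\mathbb X_b$ with $J_N\le\Theta$ whose last visit $k$ to $B_R$ leaves $N-k$ arbitrarily large. Since $J_k\ge V_\infty(x_0)-V_\infty(x(k))$, their tails from time $k$ cost at most $\Theta'=\Theta+2\sup_{B_R}|V_\infty|$. All stage costs of such a tail except the first are nonnegative, so its initial pieces also cost at most $\Theta'$.

By compactness and continuity, a subsequence of the tails converges pointwise to an infinite trajectory with $J_\infty\le\Theta'$ and $|x(j)|\ge R$ for all $j\ge1$. This trajectory is $\delta$-optimal for some $\delta$, which contradicts Definition 2.2. $\square$

Case (ii) admits bounded costs on unbounded state spaces, for which (G2) always fails. In general, however, (R) cannot be omitted, even under (G1).

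**Example 3.4:** Let $\mathbb X=\{0\}\cup\{(n,k)\in\mathbb N^2:k\le n\}\subset\mathbb R^2$, $\mathbb U=\mathbb N_0$ and $x^e=0$. Set $f(0,0)=0$ and $f(0,n)=(n,1)$ for $n\ge1$. Regardless of the control, $(n,k)$ moves to $(n,k+1)$ if $k<n$, and $(n,n)$ moves to $0$. The stage cost is $n$ at $(n,n)$ and zero elsewhere.

Then $V_N(0)=0$ and $0\le V_N(n,k)\le n$, so (G1) holds. A completed excursion from $0$ costs as much as it lasts. Hence a $\delta$-optimal infinite trajectory spends at most $\delta$ instants away from $0$ after its first arrival there, and Definition 2.2 holds. On the horizon $N$, however, the choice $u(0)=N$ is optimal at $x_0=0$ and gives $Q_1(N)=N$.

## 4 The discounted case

Now let $\beta\in(0,1)$. The notions used in [5, Definitions 4.1 and 4.2] leave the dependence of the tolerance on $M$ unspecified. We call them approximate turnpike properties.

**Definition 4.1:** The finite horizon *approximate turnpike property* holds if for all $\varepsilon>0$ and $\mathbb X_b$ there are $C>0$ and tolerances $\delta_M>0$, $M\in\mathbb N_0$, such that $Q_\varepsilon(M)\le C$ for all $M$ and all $\delta_M$-optimal trajectories from $\mathbb X_b$ of finite horizon $N\ge M$. The infinite horizon version is the same statement with $N=\infty$. We speak of *geometric tolerances* if $\inf_M\delta_M\beta^{-M}>0$ can be achieved for all $\varepsilon$ and $\mathbb X_b$.

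Theorem 4.4 of [5] asserts that the two approximate properties are equivalent under an assumption that is satisfied whenever $\ell$ is bounded. In the last step of its proof, however, the finite horizon constant is enlarged by a number $N'\ge M$, and so it is no longer independent of $M$. The next theorem gives a valid version and shows that the original one cannot be recovered.

**Theorem 4.2:** Let $\beta\in(0,1)$.

- (a) Let Assumption 2.3 hold and let $V_\infty$ be real valued. The finite horizon approximate property with geometric tolerances holds if and only if the infinite horizon approximate property with geometric tolerances and (D) hold. If $\ell$ is bounded, then these two hypotheses and (D) are automatically satisfied.
- (b) Let $\delta_M>0$ be any sequence with $\delta_M\beta^{-M}\to0$. There is a problem with $\mathbb X=[0,1]$, $\mathbb U=\{0,1\}$ and continuous $f,\ell$ that has the infinite horizon approximate property with the tolerances $\delta_M$, but does not have the finite horizon approximate property with any tolerances.

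**Proof.** (a) Suppose $\delta_M\ge\delta_*\beta^M$ for some $\delta_*>0$. Given $\delta>0$, choose $j\in\mathbb N$ with $\delta\beta^j\le\delta_*$. For $M\ge j$, a $\delta\beta^M$-optimal trajectory is $\delta_{M-j}$-optimal, so $Q_\varepsilon(M)\le C+j$. For $M<j$ this bound is trivial. Thus the properties with geometric tolerances are exactly Definitions 2.1 and 2.2, and Proposition 2.5 applies. If $\ell$ is bounded, then $|V_N|\le\sup|\ell|/(1-\beta)$ for all $N\le\infty$, and (D) holds with $k=N$.

(b) Enlarging the tolerances only strengthens the claim. Replacing $\delta_M$ by $\beta^M\sup_{m\ge M}\delta_m\beta^{-m}$, we may therefore assume that $\delta_M\beta^{-M}$ is nonincreasing.

Let $g:[0,1]\to[0,\infty)$ be continuous, zero on $[0,1/2]$ and nonincreasing on $[3/4,1]$, with

$$g(1-4^{-T-1})=2\delta_T,\qquad T\in\mathbb N_0.$$

Such a function is obtained by linear interpolation. We set $x^e=0$ and

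$$f(x,u)=4ux(1-x),\qquad\ell(x,u)=u\,g(x)+x-\beta f(x,u).$$

The last two terms telescope, as in the usual rotation of costs, so

$$J_N=x_0+\sum_{k=0}^{N-1}\beta^ku(k)g(x(k))-\beta^Nx(N).\tag{4.1}$$

In particular $V_\infty(x_0)=x_0$, and this value is attained by $u\equiv0$.

*Infinite horizon.* Consider a $\delta_M$-optimal trajectory, and suppose that $x(s),x(t)\ge3/4$ for some $s<t\le M$. Since $0$ is absorbing, $u(s)=1$. From $f\le4x$ and $f\le4(1-x)$ we obtain $3/4\le4^{t-s}(1-x(s))$, and hence $x(s)\le1-4^{-(t-s)-1}$. It follows that

$$J_\infty-V_\infty(x_0)\ge\beta^sg(x(s))\ge2\beta^s\delta_{t-s}\ge2\delta_t\ge2\delta_M,$$

a contradiction. So $[3/4,1]$ is visited at most once up to time $M$.

Let $\varepsilon\le1$ and $m=\lceil\log_2(1/\varepsilon)\rceil+1$. We have $f(x,1)\ge2x$ on $[0,1/4]$ and $f(x,1)\ge3/4$ on $[1/4,3/4]$. From any state $x\ge\varepsilon$, the trajectory thus reaches $\{0\}\cup[3/4,1]$ within $m$ steps. Each instant counted in $Q_\varepsilon(M)$ therefore lies in $[\tau-m,\tau]$, where $\tau$ is the single visit to $[3/4,1]$, the first visit to $0$, or $M$. This gives $Q_\varepsilon(M)\le3(m+1)$.

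*Finite horizon.* Let $\psi:[0,1]\to[0,1/2]$ be the inverse of the left branch of $f(\cdot,1)$. Explicitly, $\psi(\sin^2\theta)=\sin^2(\theta/2)$ for $\theta\in[0,\pi/2]$, so its iterates satisfy $\psi^T\le4^{1-T}$.

Set $y_0=1$ and $S_0=0$. For $i\ge1$ choose $T_i\ge2$ so large that

$$2\delta_{T_i-2}\le2^{-i-1}\beta^{S_i},\qquad\text{where }S_i=S_{i-1}+T_i.$$

This is possible because $\delta_M\beta^{-M}\to0$. Put $y_i=1-\psi^{T_i}(y_{i-1})$. Then $y_i\ge1-4^{1-T_i}\ge3/4$, and therefore $g(y_i)\le2\delta_{T_i-2}$. Under $u\equiv1$ the state moves from $y_i$ to $y_{i-1}$ in $T_i$ steps, and all intermediate states lie in $[0,1/2]$.

For $x_0=y_n$, $N=S_n$ and $u\equiv1$, (4.1) gives

$$J_N-x_0=\sum_{i=1}^n\beta^{N-S_i}g(y_i)-\beta^N\le-\tfrac12\beta^N.$$

Every other control leads to $x(N)=0$ and thus to $J_N\ge x_0$. Hence $u\equiv1$ is the unique optimal control, and its trajectory has $Q_{3/4}(N)=n+1$. Since $n$ is arbitrary, the finite horizon property fails for $M=N$. $\square$

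Geometric tolerances occur naturally. For instance, the dissipativity based proof of [6, Theorem 3.4] produces them. For arbitrary tolerances, the following weaker conclusion is the best possible.

**Proposition 4.3:** Let $\mathbb X$ and $\ell$ be bounded, and let the infinite horizon approximate property hold. Then, for each $\varepsilon>0$, we have $Q_\varepsilon(N)=o(N)$ uniformly over all $\beta^N$-optimal trajectories of horizon $N$. Conversely, for every function $h(N)=o(N)$ there is such a problem whose optimal trajectories, for suitable initial values, satisfy $Q_{3/4}(N)>h(N)$ for infinitely many $N$.

**Proof.** Let $\kappa=1+2\sup|\ell|/(1-\beta)$. Any infinite extension of a $\beta^N$-optimal trajectory of horizon $N$ is $\kappa\beta^N$-optimal. By (2.1), its tail from time $s$ is $\kappa\beta^{N-s}$-optimal.

Take $C$ and $\delta_M$ from Definition 4.1 for $\mathbb X_b=\mathbb X$. Fix $M\ge1$ and choose $n$ with $\kappa\beta^n\le\delta_M$. Each window $\{s,\dots,s+M\}$ with $s\le N-n$ contains at most $C$ instants outside $B_\varepsilon$. Thus $Q_\varepsilon(N)\le C(N/M+1)+n$. As $M$ is arbitrary, the first claim follows.

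For the second claim, choose for each $T\ge2$ some $n_T\in\mathbb N$ with $h(n_TT)\le n_T$. Use the problem from Theorem 4.2(b), with $\delta_M\beta^{-M}$ decreasing to zero so fast that $2\delta_{T-2}<(1-\beta)\beta^{n_TT}$ for all $T\ge2$. Repeat the finite horizon construction with $n=n_T$ and all $T_i=T$. For $N=n_TT$ we again find $J_N<x_0$ under $u\equiv1$. This control is therefore optimal, and $Q_{3/4}(N)=n_T+1>h(N)$. $\square$

## 5 Turnpike with prescribed rates

We return to $\beta=1$ and ask when even the local bound on $V_\infty$ can be dropped. The following assumption concerns only the problem data.

**Assumption 5.1:** The sets $\mathbb X$ and $\mathbb U$ are compact, $f$ and $\ell$ are continuous, and there is $\lambda>0$ such that $|\ell(x,u)|\le\lambda(|x|+|f(x,u)|)$ for all $(x,u)\in\mathbb X\times\mathbb U$ with $f(x,u)\in\mathbb X$.

The inequality holds if $\ell$ is a Lipschitz function of the current and the next state that vanishes at $(x^e,x^e)$.

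**Definition 5.2:** A *rate* is a nonincreasing function $c:(0,1]\to[1,\infty)$. Definition 2.1 or 2.2 holds *with rate $c$* if for each $\delta>0$ there is $A_\delta>0$ such that its constants for $\mathbb X_b=\mathbb X$ can be chosen to be at most $A_\delta c(\varepsilon)$ for all $\varepsilon\in(0,1]$.

**Theorem 5.3:** Let $\beta=1$ and let $c$ be a rate.

- (a) If $\int_0^1c(\varepsilon)\,d\varepsilon<\infty$, then every problem satisfying Assumption 5.1 has the finite horizon turnpike property with rate $c$ if and only if it has the infinite horizon turnpike property with rate $c$.
- (b) If $\int_0^1c(\varepsilon)\,d\varepsilon=\infty$, then both implications fail. For each of the two properties there is a problem satisfying Assumption 5.1, with $\mathbb X,\mathbb U\subset\mathbb R$ and real valued $V_\infty$, that has this property with rate $c$ and does not have the other property at all.

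For $c(\varepsilon)=\varepsilon^{-p}$ the threshold is thus $p=1$. Part (b) also shows that Assumption 2.3(ii) cannot be weakened to finiteness of $V_\infty$ in Theorem 3.2 or Corollary 3.3. The idea of bounding a Lipschitz cost by means of the convergence rate, used in part (a), appears for exponential rates in [3, Proposition 7].

**Proof.** (a) Under either property, the corresponding $1$-optimal trajectories satisfy

$$\sum_{k=0}^M|x(k)|=\int_0^\infty Q_\varepsilon(M)\,d\varepsilon\le S:=A_1\Big(\int_0^1c(\varepsilon)\,d\varepsilon+c(1)\operatorname{diam}\mathbb X\Big).$$

Their costs therefore have modulus at most $2\lambda S$. Under the infinite horizon property, this shows directly that $V_\infty$ is bounded.

Under the finite horizon property it gives $V_N\ge-2\lambda S-1$ for all finite $N$, and hence for $N=\infty$. Moreover, $1$-optimal trajectories from $x_0$ with horizons tending to infinity have a pointwise convergent subsequence. Its limit satisfies $\sum_k|x(k)|\le S$, so $V_\infty(x_0)\le2\lambda S$.

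In both cases Corollary 3.3(i) yields the other property. Since $c\ge1$, the constants in Proposition 2.5 preserve the rate.

(b) Both examples are built from *loans*, which are strings of states near $x^e=0$ along which a gain is first collected and then paid back.

*Construction of the loans.* For $k\ge1$ put $a_k=\frac12\sup\{\varepsilon\in(0,1]:c(\varepsilon)\ge k\}$. Since $c$ is finite and unbounded, this sequence is positive, nonincreasing and tends to $0$. Moreover,

$$\#\{k:a_k\ge\varepsilon\}\le c(\varepsilon),\qquad H(n):=\sum_{k=1}^na_k\to\tfrac12\int_0^1\lfloor c(\varepsilon)\rfloor\,d\varepsilon=\infty.\tag{5.1}$$

Choose $\theta_n\in(0,a_1]$ with $\sum_{k\le n}\min\{a_k,\theta_n\}=H(n)/2$. Then $\sum_{k\le n}(a_k-\theta_n)^+=H(n)/2\to\infty$. Since $\sum_k(a_k-\theta)^+$ is finite for each $\theta>0$, this forces $\theta_n\to0$.

For $j\ge0$ and $n\ge1$, the loan $\Lambda_{j,n}$ is a string of $2n$ states. They are traversed in order regardless of the control and are followed by the absorbing state $0$, which has zero cost. Their stage costs are

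$$-b_1,\dots,-b_n,\ b_1,\dots,b_n,\qquad b_k=4^{-j}\min\{a_k,\theta_n\}.$$

We place the states of all loans at pairwise distinct points of $\mathbb R$, putting a state of cost $\pm b$ in $[-b,-b/2]$.

For each $\varepsilon>0$, only finitely many pairs $(j,n)$ satisfy $4^{-j}\theta_n\ge\varepsilon$. Hence the loans together with $0$ form a compact set whose only accumulation point is $0$. On this set $f$ and $\ell$ are continuous and $|\ell(x,u)|\le2|x|$. The construction has the following properties.

- By (5.1), each loan has at most $2c(\varepsilon)$ states outside $B_\varepsilon$.
- Each loan has total cost zero.
- The first $t$ steps of $\Lambda_{j,n}$ cost at least $-4^{-j}\min\{H(t),H(n)/2\}$, with equality for $t=n$.

*Infinite but not finite horizon turnpike.* Let $\mathbb U=\{0,1\}$. Add the states $z_j=1+1/j$ for $j\in\mathbb N$ and $z_\infty=1$, all with stage cost $1$. Choose $n_1<n_2<\dots$ with $H(n_j)>2j+H(n_{j-1})$ for $j\ge2$. The control $1$ maps $z_j$ to $z_{j+1}$ and fixes $z_\infty$. The control $0$ maps $z_j$ to the first state of $\Lambda_{0,n_j}$ and maps $z_\infty$ to $0$. Since $\theta_{n_j}\to0$, Assumption 5.1 holds.

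The infinite horizon cost of a trajectory from a $z$-state equals the number of instants it spends in $z$-states, so $V_\infty=1$ there. On the loans $V_\infty$ is a finite sum. Every $\delta$-optimal infinite trajectory thus satisfies $Q_\varepsilon(M)\le1+\delta+2c(\varepsilon)$, which is Definition 2.2 with rate $c$.

Now let $x_0=z_1$ and $N=j+n_j$ with $j\ge2$. Entering the loan at $z_j$ costs $j-H(n_j)/2<-H(n_{j-1})/2$. Entering a loan earlier costs at least $-H(n_{j-1})/2$. The optimal trajectories, which exist because $\mathbb U$ is finite, therefore have $Q_1(N)\ge j$. So Definition 2.1 fails.

*Finite but not infinite horizon turnpike.* Choose $T_1<T_2<\dots$ with $H(T_j)\ge j4^j$, and set $T_\infty=\infty$. For $j\in\mathbb N\cup\{\infty\}$, add to the loans the *level* $j$, which consists of the zero cost states

$$p_{j,i}=(1+2^{-j})\,2^{-i}a_i,\qquad i\in\mathbb N,\ i\le T_j.$$

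These points are distinct, and the resulting state space is compact. Since $p_{j,i}\le a_i$, each level has at most $c(\varepsilon)$ states outside $B_\varepsilon$.

Let $\mathbb U=\{-1,0\}\cup\{1/n:n\in\mathbb N\}$, and define the transitions from the levels as follows.

- The control $-1$ maps $p_{j,i}$ to $p_{j,i-1}$ for $i\ge2$, and maps $p_{j,1}$ to $p_{j+1,T_{j+1}}$ for $j<\infty$.
- For $j<\infty$, the control $1/n$ maps $p_{j,i}$ to the first state of $\Lambda_{j,n}$.
- All remaining transitions lead to $0$.

We check continuity. The only nonisolated states are $0$ and the $p_{\infty,i}$, and along level states converging to one of them the level tends to $\infty$. For the isolated control $-1$, continuity follows from $p_{j,i}\to p_{\infty,i}$ and $p_{j+1,T_{j+1}}\to0$ as $j\to\infty$, together with $\sup_jp_{j,i}\to0$ as $i\to\infty$. For the other controls it follows from $|f(p_{j,i},1/n)|\le4^{-j}\theta_n$. Thus Assumption 5.1 holds.

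Every infinite trajectory starting in a level has total cost zero. Hence $V_\infty$ is real valued, and $u\equiv-1$ is optimal from $p_{1,1}$. Its trajectory visits all the states $p_{j,1}\ge a_1/2$, $j\in\mathbb N$, so Definition 2.2 fails.

It remains to verify Definition 2.1 with rate $c$. Trajectories starting at $0$, in a loan or in level $\infty$ have $Q_\varepsilon(N)\le2c(\varepsilon)$. Consider a $\delta$-optimal trajectory of horizon $N$ starting in a level $j<\infty$, and let $m$ be the last level it visits.

Suppose that $m\ge j+2$. The trajectory crosses all of level $m-1$, so $N-1\ge T_{m-1}$. Its cost is at least $-4^{-m}H(N-1)$. On the other hand, entering $\Lambda_{j,N-1}$ immediately shows that $V_N(x_0)\le-4^{-j}H(N-1)/2$. Therefore

$$\delta\ge4^{-j-1}H(N-1)\ge4^{-j-1}H(T_{m-1})\ge m-1.$$

In every case, then, the trajectory visits at most $\delta+2$ levels and at most one loan. This gives $Q_\varepsilon(N)\le(\delta+4)c(\varepsilon)$. $\square$

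## 6 Conclusions

Under Assumption 2.3, which involves no uniformity in the horizon, the finite horizon turnpike property implies its infinite horizon counterpart, and we have characterized when the converse holds. For undiscounted problems satisfying Assumption 5.1, the remaining local bound on $V_\infty$ can be dropped precisely for integrable rates. For discounted problems with bounded cost, tolerances of order $\beta^M$ guarantee equivalence, while no tolerances $o(\beta^M)$ do.

All our estimates count the instants spent away from the equilibrium. We have not addressed the pointwise $\mathcal{KL}$ estimates of [5, Section 5] or continuous time problems.
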